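\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bL}{\mathbf L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bdiag}{bdiag}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\title{\Large\bf Inference in the Hierarchical Group Factor Model\\ When $N=o(T^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
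\maketitle

\begin{abstract}
\noindent
In the hierarchical group factor model of Zhang et al.\ (2026), the factors are characteristic-weighted portfolios of contemporaneous returns. With $N$ assets and $T$ dates, a local quasi-maximum likelihood estimator is known to be asymptotically normal when $N=o(T^{1/2})$. Under the same regularity conditions, we extend this result to $N=o(T^2)$. We keep the likelihood, drop the norm bounds on the parameter space, and add a closed-form correction to the final normalization. Without the correction, $N=o(T^{1/2})$ is necessary for a centered normal limit. The characteristic coefficients are estimated with relative error of order $T^{-1/2}+\sqrt N/T$. For Gaussian errors, no estimator improves this rate uniformly, and none is uniformly consistent once $N$ is of order $T^2$. Under an additional turnover condition on the characteristics, the results hold for the global maximizer over a data-determined set, and the numbers of factors can be selected consistently for $N=o(T^2)$.
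\end{abstract}

\section{Introduction}

How many assets can a panel of length $T$ contain before inference on characteristic-driven factors becomes impossible? We study this question in the Hierarchical Group Factor Model (HGFM) of \citet{zhang2026}. The returns of the $N_s$ assets in group $s=1,\ldots,S$ satisfy
\begin{equation}\label{eq:model}
Y_{s,t}=\bB_s(\bC_gZ_{t-1}Y_t)+\mathbf U_s(\bC_{l,s}Z_{s,t-1}Y_{s,t})+\varepsilon_{s,t},\qquad t=1,\ldots,T.
\end{equation}
Here $Y_t\in\mathbb R^N$ stacks the groups, $Z_{s,t-1}\in\mathbb R^{K\times N_s}$ holds $K$ characteristics, and $Z_{t-1}=(Z_{1,t-1},\ldots,Z_{S,t-1})$. The terms in parentheses are $r_g$ global and $r_l$ local factors. The characteristic coefficients $\bC_g$ and $\bC_{l,s}$ determine what the factor portfolios hold, so they carry the economic interpretation of the model.

\citet{zhang2026} show that a local quasi-maximum likelihood estimator (QMLE), normalized by a singular value decomposition (SVD), is consistent when $N=o(T)$. Their Theorem~2 gives asymptotic normality of each loading row and each characteristic-coefficient column when $N=o(T^{1/2})$. To our knowledge this is the only distribution theory for the model. Its growth condition is demanding: $N/\sqrt T$ is about $2$ in their application and lies between $1.3$ and $3.8$ in their main simulations.

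We show that the boundary for inference is $N\asymp T^2$. Put
\[
\rho=\frac1{\sqrt T}+\frac{\sqrt N}{T}.
\]
Whenever $\rho\to0$, a local QMLE estimates the row spaces of the characteristic coefficients at rate $\rho$. The obstacle at $N\asymp\sqrt T$ comes from the normalization. It uses the Gram matrix of the estimated loadings, which sampling noise inflates by an amount of order $N/T$. We subtract this inflation in closed form before normalizing.

Our results go beyond those of \citet{zhang2026} in three respects. First, under their conditions, the corrected local estimator is asymptotically normal for $N=o(T^2)$ (Theorem~\ref{thm:clt}). The covariance has a new term, which dominates when $N/T\to\infty$, and its nondegeneracy is proved where they assume it. Second, both growth conditions are sharp. The uncorrected normalization has a centered normal limit only if $N=o(T^{1/2})$ (Corollary~\ref{cor:svd}), and for Gaussian errors $\min(\rho,1)$ is a minimax lower bound (Theorem~\ref{thm:lower}). Third, under a turnover condition that can be checked from the characteristics, the theory applies to a global maximizer, and rank selection is consistent for $N=o(T^2)$ rather than $N=o(T)$ (Theorems~\ref{thm:cons} and~\ref{thm:rank}).

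\paragraph*{Related literature.} We draw on three bodies of work: grouped and simultaneous panel models, estimation with many weak signals, and unbalanced low-rank estimation.

In the first, \citet{andreou2019} and \citet{kong2026} give distribution theory for group factor models with latent, pervasive factors. In \eqref{eq:model} the factors are endogenous and the loading matrix has bounded norm, so those results do not apply. The quasi-likelihood used here comes from the spatial literature \citep{lee2004}, and \citet{pu2025} use it with reduced-rank coefficients.

The second supplies several of our ideas. Limited-information maximum likelihood tolerates many weak instruments, at the cost of an extra variance term \citep{bekker1994,chao2005,hansen2008}. The cancellation that protects the row spaces in our proof is of the same kind. Subtracting sampling variances from the second moment of unit-level estimates goes back at least to \citet{swamy1970}; see \citet{kline2020} for a general treatment in linear regression.

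In the third, rates of the form $\rho$ are known for the short side of a signal-plus-noise matrix \citep{cai2018} and for the squared norm of a Gaussian mean \citep{collier2017}. \citet{yan2024} develop inference for heteroskedastic principal components. Our lower bound uses the random-sign mixtures of \citet{ingster2003}. The HGFM adds three difficulties to these settings. The regressors contain the errors of every equation, a Jacobian couples all $N$ equations, and the likelihood weights them by $N$ estimated variances, which need not converge uniformly under the assumed moments.

Section~\ref{sec:model} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~S1--S5.

\section{The Model and Methodology}\label{sec:model}

We write the model as a system with common regressors, recall its normalization, and then define the correction. Throughout, $c$ and $C$ are positive constants that do not depend on $(N,T)$. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the operator, Frobenius and maximum row-sum norms. A superscript $0$ marks true values. In a formula involving unit $i$, the letter $s$ denotes its group.

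\subsection{Hierarchical Group Factor Model}

Index the global component by $\nu=0$ and the local components by $\nu=1,\ldots,S$. Let $\cG_0=\{1,\ldots,N\}$, and let $\cG_s$ be the set of units in group $s$. With $\bB=(\bB_1^\top,\ldots,\bB_S^\top)^\top$, set
\[
(\bL_0,\bC_0,r_0,Z_{0,t-1})=(\bB,\bC_g,r_g,Z_{t-1}),\qquad(\bL_s,\bC_s,r_s)=(\mathbf U_s,\bC_{l,s},r_l),
\]
and $\bA_\nu=\bL_\nu\bC_\nu$. The vector $b_i\in\mathbb R^r$, $r=r_g+r_l$, stacks the global and local loadings of unit $i$.

Let $p=SK$, let $X_t=N^{-1/2}\bdiag(Z_{1,t-1},\ldots,Z_{S,t-1})^\top\in\mathbb R^{N\times p}$ have rows $x_{it}^\top$, and put $f_t=X_t^\top Y_t$. Define $J_0=\mathbf 1_S\otimes I_K$ and $J_s=\iota_s\otimes I_K$, where $\iota_s$ is a canonical vector. Then \eqref{eq:model} reads
\begin{equation}\label{eq:stack}
Y_{it}=a_i^\top f_t+\varepsilon_{it},\qquad a_i=\sqrt N\,(J_0\bC_0^\top,\;J_s\bC_s^\top)\,b_i .
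\end{equation}
If $A\in\mathbb R^{N\times p}$ has rows $a_i^\top$, the interaction matrix is $M_t=AX_t^\top$. Every such $A$ lies in the linear space $\mathbb L$ of matrices whose $i$th row belongs to $\range(J_0,J_s)$.

\subsection{Model Identifiability}

Let $\Gamma_\nu=(NT)^{-1}\sum_tZ_{\nu,t-1}Z_{\nu,t-1}^\top$.

\begin{condition}\label{c:design}
The numbers $S\ge2$ and $K$ are fixed, and $N_s\ge cN$. The characteristics are nonrandom with entries bounded by $C$, and $\Gamma_s\succeq cI_K$ for $s=1,\ldots,S$.
\end{condition}

\begin{condition}\label{c:norm}
For each $\nu$, $\bL_\nu^{0\top}\bL_\nu^0=N\bC_\nu^0\Gamma_\nu\bC_\nu^{0\top}=\bD_\nu$ is diagonal. Its diagonal entries lie in $[c,C]$ and decrease with gaps of at least $c$.
\end{condition}

Because $S\ge2$, the matrix $(J_0,J_s)$ has full column rank, so $A$ determines every $\bA_\nu$. Condition~\ref{c:norm} is the normalization of \citet{zhang2026}. It determines $(\bL_\nu,\bC_\nu)$ up to paired signs, and we always align the signs of an estimator with the truth. Explicitly, let $G_\nu=N\bA_\nu^\top\bA_\nu$, and write $\Gamma_\nu^{1/2}G_\nu\Gamma_\nu^{1/2}=Q\bD^2Q^\top$ using the $r_\nu$ positive eigenvalues in decreasing order. Then
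\begin{equation}\label{eq:Psi}
\sqrt N\,\bC_\nu=\Psi_\nu(G_\nu):=\bD^{1/2}Q^\top\Gamma_\nu^{-1/2}.
\end{equation}
In particular $\|\bC^0_\nu\|\asymp N^{-1/2}$, so $\sqrt N\|\wh\bC_\nu-\bC_\nu^0\|_F$ is a relative error.

\subsection{Quasi-maximum Likelihood with a Corrected Normalization}

The concentrated quasi-log-likelihood of \citet{zhang2026} equals $-T\ell(A)$, where
\begin{equation}\label{eq:ell}
\ell(A)=\frac12\sum_{i=1}^N\log\wh\sigma_i^2(a_i)+h(A),\qquad
h(A)=-\frac1T\sum_{t=1}^T\log|\det(I_p-X_t^\top A)|,
\end{equation}
and $\wh\sigma_i^2(a)=T^{-1}\sum_t(Y_{it}-a^\top f_t)^2$. We minimize $\ell$ over the factor matrices, with the ranks known until Section~\ref{sec:rank}. We do not impose their norm bounds on the parameter space, because estimation noise alone exceeds those bounds when $N/T\to\infty$.

Let $(\wt b_i,\wt\bC_\nu)$ be a solution in any factorization, with coefficient matrices $\wh\bA_\nu$ and residual variances $\wh\sigma_i^2$. Let $\wt F_{s,t}\in\mathbb R^r$ stack the fitted factors $\wt\bC_0Z_{t-1}Y_t$ and $\wt\bC_sZ_{s,t-1}Y_{s,t}$. For an $r\times r$ matrix, $[\,\cdot\,]_\nu$ denotes the global diagonal block if $\nu=0$ and the local diagonal block otherwise. Define
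\begin{equation}\label{eq:corr}
\begin{aligned}
\wh O_\nu&=\sum_{i\in\cG_\nu}\Big[\wt b_i\wt b_i^\top-\wh\sigma_i^2\Big(\sum_{t=1}^T\wt F_{s,t}\wt F_{s,t}^\top\Big)^{-1}\Big]_\nu,\\
\wh G_\nu&=N\wt\bC_\nu^\top\wh O_\nu\wt\bC_\nu,\qquad
\wh\bC_\nu=N^{-1/2}\Psi_\nu(\wh G_\nu).
\end{aligned}
\end{equation}
The loadings $\wh\bL_\nu$ solve $\wh\bL_\nu\wh\bC_\nu=\wh\bA_\nu$, and $\wh b_i$ stacks their rows for unit $i$. If \eqref{eq:Psi} is not well defined at $\wh G_\nu$, an event of vanishing probability below, the estimator may be set arbitrarily.

The matrix $\wh G_\nu$ does not depend on the factorization, and the fitted values and the likelihood are unchanged. Omitting the subtracted term in $\wh O_\nu$ gives the SVD normalization of \citet{zhang2026}, which we denote by $\wh\bC_\nu^{\rm svd}$.

\section{Theoretical Results}\label{sec:theory}

We first locate the relevant solutions of the likelihood equations and then derive their limit distribution. The last two subsections treat optimality and rank selection. All limits are taken as $N,T\to\infty$, and the true parameter may vary with $(N,T)$.

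\subsection{Consistency}

\begin{condition}\label{c:stab}
For every $t$, $\|M_t^0\|_\infty\le C$ and $\|(I_N-M_t^0)^{-1}\|\le C$.
\end{condition}

\begin{condition}\label{c:err}
The $\varepsilon_{it}$ are independent over $i$ and $t$, with mean zero, variance $\sigma_i^2\in[c,C]$, and $\E|\varepsilon_{it}|^q\le C$ for some $q>4$. We write $\Phi=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_N^2)$.
\end{condition}

\begin{condition}\label{c:info}
The Hessian $H$ of $A\mapsto h(A)+\frac12\sum_i\sigma_i^{-2}\E\wh\sigma_i^2(a_i)$ at $A^0$ satisfies $\langle\Delta,H\Delta\rangle\ge c\|\Delta\|_F^2$ for all $\Delta\in\mathbb L$.
\end{condition}

Conditions~\ref{c:design}--\ref{c:info} follow from Conditions~1--7 of \citet{zhang2026}. In particular, Condition~\ref{c:info} is the lower bound in their Condition~7, restricted to the coefficient block. Their Condition~8, on limiting covariances, is not needed. The next condition is used only for statements about global minimizers.

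\begin{condition}[Turnover]\label{c:turn}
For every $t$, $X_t^\top X_t\succeq cI_p$. Moreover,
\[
\frac1T\sum_{t=1}^TX_t(X_t^\top X_t)^{-1}X_t^\top\preceq(1-c)I_N .
\]
\end{condition}

Condition~\ref{c:turn} says that no fixed portfolio stays close to the span of the characteristics at almost all dates. It therefore excludes a constant characteristic. It holds with probability tending to one for i.i.d.\ $U[-1,1]$ characteristics, the simulation design of \citet{zhang2026}, when $\log T=o(N)$. Hoeffding's inequality gives the first part, and $\E\|T^{-1}\sum_tX_tX_t^\top\|_F^2=O(N^{-1}+T^{-1})$ then gives the second.

When $N/T$ does not vanish, $\|\wh A-A^0\|_F$ does not vanish either, so a local solution must be described relative to its leading noise. Let $W_\nu=\sqrt N\bC_\nu^{0\top}$. Choose $W_\nu^\perp\in\mathbb R^{K\times(K-r_\nu)}$ with $W_\nu^\top\Gamma_\nu W_\nu^\perp=0$ and $W_\nu^{\perp\top}\Gamma_\nu W_\nu^\perp=I$. Row spaces near the true ones have unique representatives $\sqrt N\bC_\nu^\top=W_\nu+W_\nu^\perp\gamma_\nu$. Collecting the $\gamma_\nu$ in a vector $\gamma$ gives coordinates $(b,\gamma)$, with
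\[
a_i=P_s(\gamma)b_i,\qquad P_s(\gamma)=P_s^0+\dot P_s(\gamma),
\]
\[
P_s^0=(J_0W_0,\,J_sW_s),\qquad\dot P_s(\gamma)=(J_0W_0^\perp\gamma_0,\,J_sW_s^\perp\gamma_s).
\]
The model gives $f_t=\sum_jg_{jt}\varepsilon_{jt}$, where $g_{jt}=(I_p-X_t^\top A^0)^{-1}x_{jt}$. Put
\[
\wh V=\frac1T\sum_tf_tf_t^\top,\qquad v_i=\frac1T\sum_t\varepsilon_{it}^2,\qquad
y_{it}=\varepsilon_{it}\sum_{j\ne i}g_{jt}\varepsilon_{jt},\qquad\zeta_i=\frac1T\sum_ty_{it},
\]
and let $V=\E\wh V$ and $\wh\Lambda_s(\gamma)=\{P_s(\gamma)^\top\wh VP_s(\gamma)\}^{-1}P_s(\gamma)^\top$. A sequence of estimators is \emph{regular} if, with probability tending to one, it is a stationary point of $\ell$ in the factor matrices and has coordinates $(\wt b,\wt\gamma)$, and if
\begin{equation}\label{eq:regular}
|\wt\gamma|^2+\sum_{i=1}^Nv_i^{-1}\big|\wt b_i-b_i^0-\wh\Lambda_s(\wt\gamma)\zeta_i\big|^2\to_p0 .
\end{equation}
Finally, let $\mathcal K$ be the set of all $A$ of the form \eqref{eq:stack} such that $\wh\sigma_i^2(a_i)\le2T^{-1}\sum_tY_{it}^2$ for every $i$. This set depends only on the data and the ranks.

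\begin{theorem}\label{thm:cons}
Suppose that Conditions~\ref{c:design}--\ref{c:info} hold and $N=o(T^2)$.
\begin{enumerate}
\item[(a)] There is a regular sequence of local minimizers of $\ell$.
\item[(b)] Every regular sequence satisfies, for each $\nu$,
\[
\sqrt N\|\wh\bC_\nu-\bC_\nu^0\|_F=O_p(\rho),\qquad\|\wh\bA_\nu-\bA_\nu^0\|_F^2=O_p(T^{-1}).
\]
\item[(c)] If $N=o(T)$, every sequence of stationary points with $\|\wh A-A^0\|_F\to_p0$ is regular.
\item[(d)] Under Condition~\ref{c:turn}, Condition~\ref{c:info} follows from the other conditions, and every sequence of global minimizers of $\ell$ over $\mathcal K$ is regular.
\end{enumerate}
\end{theorem}

The local estimator of \citet{zhang2026} has $\|\wh A-A^0\|_F^2=O_p(N/T)$. By part (c), it is regular when $N=o(T)$ and their norm bounds do not bind. Part (d) selects a regular solution without knowledge of the truth.

\subsection{Asymptotic Normality}

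Let $\Sigma_{F,s}=P_s^{0\top}VP_s^0$ be the time-averaged covariance matrix of the $r$ true factors that enter group $s$.

\begin{theorem}\label{thm:clt}
Suppose that Conditions~\ref{c:design}--\ref{c:info} hold and $N=o(T^2)$. Every regular sequence, normalized by \eqref{eq:corr}, has the following properties.
\begin{enumerate}
\item[(a)] For each fixed unit $i$,
\[
\sigma_i^{-1}\Sigma_{F,s}^{1/2}\sqrt T\,(\wh b_i-b_i^0)\xrightarrow{d}\mathcal N(0,I_r).
\]
\item[(b)] For each component $\nu$ and each column $k$,
\[
\Big(\Sigma^{(1)}_{\nu k}+\frac NT\Sigma^{(2)}_{\nu k}\Big)^{-1/2}\sqrt{NT}\,\big(\wh\bC_{\nu,\cdot k}-\bC^0_{\nu,\cdot k}\big)\xrightarrow{d}\mathcal N(0,I_{r_\nu}).
\]
The nonrandom matrices $\Sigma^{(1)}_{\nu k}$ and $\Sigma^{(2)}_{\nu k}$ are given in \eqref{eq:Sigma}. Their eigenvalues lie in $[c,C]$, and they depend on the error distribution only through $\Phi$.
\end{enumerate}
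\end{theorem}

The matrix $\Sigma^{(1)}_{\nu k}/(NT)$ is the Cram\'er--Rao bound for $\bC_{\nu,\cdot k}$ in the Gaussian model with known variances. The corrected estimator thus has that asymptotic covariance throughout the range $N=o(T)$. The next result shows what happens without the correction.

\begin{corollary}\label{cor:svd}
Consider a regular sequence under the assumptions of Theorem~\ref{thm:clt}. If $N=o(T)$, then
\[
\sqrt N\big(\wh\bC^{\rm svd}_\nu-\wh\bC_\nu\big)=\frac NT\{\mathcal B_\nu+o_p(1)\},
\]
where $\mathcal B_\nu$ is nonrandom and $c\le\|\mathcal B_\nu\|\le C$. If $N\ge cT$, then $\sqrt N\|\wh\bC_\nu^{\rm svd}-\bC_\nu^0\|_F$ is bounded away from zero with probability tending to one. Consequently, Theorem~\ref{thm:clt}(b) holds for all columns of $\wh\bC_\nu^{\rm svd}$ if and only if $N=o(T^{1/2})$.
\end{corollary}

\begin{remark}[Individual loadings]
The stability condition forces $|b_i^0|\le CN^{-1/2}$. When $N/T\to\infty$, the intervals from Theorem~\ref{thm:clt}(a) are valid but wider than the loadings themselves. The characteristic coefficients remain estimable because they are shared by many units.
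\end{remark}

\subsection{Optimality}

Given a true parameter, let $\mathcal P_\epsilon$ contain the parameters obtained by changing each row of $\bB^0$ by at most $\epsilon N^{-1/2}$ and renormalizing. The design, the variances, the local components and the row space of $\bC_g$ are held fixed. For small $\epsilon$, Conditions~\ref{c:design}--\ref{c:err} hold on $\mathcal P_\epsilon$ with common constants if they hold at its center.

\begin{theorem}\label{thm:lower}
Suppose that Conditions~\ref{c:design}--\ref{c:err} hold with Gaussian errors, and let $N,T\to\infty$ at any relative rate. For every sufficiently small $\epsilon>0$ there is $c_\epsilon>0$ such that
\[
\liminf_{N,T\to\infty}\;\inf_{\check\bC}\;\sup_{\mathcal P_\epsilon}\;
\Pr\Big\{\min_{\mathbf S}\sqrt N\|\check\bC-\mathbf S\bC_g\|_F\ge c_\epsilon\min(\rho,1)\Big\}\ge\frac14 ,
\]
where $\check\bC$ ranges over all estimators and $\mathbf S$ over diagonal sign matrices.
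\end{theorem}

Theorem~\ref{thm:cons} holds along every parameter sequence that satisfies the conditions, and hence uniformly. Under Condition~\ref{c:turn}, therefore, $\rho$ is the minimax rate over $\mathcal P_\epsilon$ for $N=o(T^2)$. If $N\ge cT^2$, uniformly consistent estimation of $\sqrt N\bC_g$ is impossible.

\subsection{Rank Selection}\label{sec:rank}

Minimize $\ell$ over $\mathcal K$ with both ranks set to $K$, and compute $\wh G_\nu$ from \eqref{eq:corr}. Let $\wh r_\nu$ be the number of eigenvalues of $\Gamma_\nu^{1/2}\wh G_\nu\Gamma_\nu^{1/2}$ that exceed $\sqrt\rho$. Call a parameter \emph{separated} if the nonzero eigenvalues of each $N\bA_\nu\Gamma_\nu\bA_\nu^\top$ are at least $c$. Its ranks may be zero and may differ across groups.

\begin{theorem}\label{thm:rank}
(a) Suppose that Conditions~\ref{c:design}, \ref{c:stab}, \ref{c:err} and~\ref{c:turn} hold, the true parameter is separated, and $N=o(T^2)$. Then $\Pr\{\wh r_\nu=\operatorname{rank}(\bA_\nu^0)\text{ for all }\nu\}\to1$.

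(b) In the setting of Theorem~\ref{thm:lower}, let $r_g<K$ and $N\ge cT^2$. There is a set of separated parameters, satisfying Conditions~\ref{c:design}, \ref{c:stab} and~\ref{c:err} with common constants, on which every estimator of the global rank has maximal error probability at least $1/4$ for all large $N$ and $T$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

With a closed-form change to its normalization, the local QMLE in the HGFM is asymptotically normal for $N=o(T^2)$ under the original regularity conditions. For Gaussian errors, uniformly consistent estimation of the characteristic coefficients is impossible beyond that range.

Three questions remain. First, as in Theorem~2 of \citet{zhang2026}, our limit is standardized by a population covariance matrix, and we do not study its estimation. Second, Theorem~\ref{thm:cons}(d) concerns the global minimizer and gives no guarantee for a particular algorithm. Third, the correction relies on independent errors with variances that are constant over time. Leave-out corrections in the spirit of \citet{kline2020} may help with time-varying variances.

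\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Auxiliary Results}

In Appendices~S1--S4 we assume $N=o(T^2)$ and, without loss of generality, $q\le8$. Statements about random quantities hold on events whose probability tends to one. We write $x\lesssim y$ if the norm of $x$ is at most $O_p(1)y$. All $O_p$ and $o_p$ terms are uniform in $i$ and in the parameter values under consideration.

An array is a matrix with $N$ rows. A nonrandom array is \emph{flat} if each row has norm at most $CN^{-1/2}$. For an array $D$, put
\[
\|D\|_*=\max_t\|X_t^\top D\|_F,\qquad\|D\|_X^2=\frac1T\sum_t\|X_t^\top D\|_F^2,\qquad\|D\|_w^2=\sum_i\frac{|D_i|^2}{v_i}.
\]

\paragraph*{Deterministic bounds.}
Each $X_t$ is flat. By Conditions~\ref{c:design} and~\ref{c:stab},
\[
c|a_i^0|^2\le\frac1T\sum_{t,j}(a_i^{0\top}x_{jt})^2\le CN^{-1/2}|a_i^0|\max_t\|M_t^0\|_\infty ,
\]
so $A^0$ is flat. The matrices $(W_\nu,W_\nu^\perp)$ and $(J_0,J_s)$ have singular values in $[c,C]$, so $b^0$ is flat too.

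Let $R_t(A)=(I_p-X_t^\top A)^{-1}$ and $R_t=R_t(A^0)$. Since $R_t=I_p+X_t^\top(I_N-M_t^0)^{-1}A^0$ is bounded, $(g_{it})_i$ is flat. The covariance matrix of $Y_t$ has eigenvalues in $[c,C]$. Hence $V_t=\E f_tf_t^\top$ satisfies $cX_t^\top X_t\preceq V_t\preceq CI_p$, and $V\succeq cI_p$.

Let $\nabla_i$ denote the gradient in $a_i$. Then
\[
\nabla_ih(A)=\frac1T\sum_tR_t(A)x_{it},\qquad\nabla^2h(A)[D,D]=\frac1T\sum_t\tr\{(R_t(A)X_t^\top D)^2\}.
\]
The array $m_i=\nabla_ih(A^0)$ is flat. We have $H=H_1+H_2$, where $(H_1D)_i=\sigma_i^{-2}VD_i$ and $H_2=\nabla^2h(A^0)$ has $(i,j)$ block $T^{-1}\sum_tg_{jt}g_{it}^\top$. Thus $H$ is bounded, $H_2$ maps arrays of bounded Frobenius norm to flat arrays, and $H$ preserves flatness.

Write $\Delta=A-A^0$. If $\|\Delta\|_*$ is below a small constant, the resolvent identity gives
\begin{equation}\label{eq:res}
\begin{gathered}
\|R_t(A)-R_t\|\le C\|X_t^\top\Delta\|,\qquad|\nabla_ih(A)-m_i|\le CN^{-1/2}\|\Delta\|_X,\\
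|\nabla_ih(A)-m_i-(H_2\Delta)_i|\le CN^{-1/2}\|\Delta\|_X^2 .
\end{gathered}
\end{equation}

\paragraph*{Moment bounds.}
For martingale differences $d_k$, Burkholder's inequality \citep[Theorem~2.10]{hall1980} gives $\|\sum d_k\|_{L^a}^2\le C\sum\|d_k\|_{L^a}^2$ for $a\ge2$, and $\E|\sum d_k|^a\le C\sum\E|d_k|^a$ for $1<a\le2$. Let $y_t=(y_{it})_i$ and $\zeta=(\zeta_i)_i$. The $y_t$ are independent and centered. For nonrandom $D$, the variable $\langle D,y_t\rangle$ is a quadratic form in $\varepsilon_t$ with zero diagonal and Frobenius norm at most $C\|D\|_F$. Applying the first inequality twice over units, and once more over dates, yields
\begin{equation}\label{eq:mom}
\|\langle D,y_t\rangle\|_{L^q}\le C\|D\|_F,\qquad\|\langle D,\zeta\rangle\|_{L^q}\le CT^{-1/2}\|D\|_F .
\end{equation}
Similarly $\|f_t\|_{L^q}\le C$. Define
\[
\cU_i=\frac1{T^2}\sum_{t\ne t'}y_{it}y_{it'}^\top,\qquad
\eta_i=\frac1T\sum_tg_{it}(\varepsilon_{it}^2-\sigma_i^2),\qquad
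w_i=\frac1{\max(v_i,\sigma_i^2/2)}-\frac1{\sigma_i^2}.
\]

\begin{lemma}\label{lem:clt}
Let $\alpha\in\mathbb R^{N\times p}$ be flat, and let $\mathsf M_i$ be bounded nonrandom symmetric $p\times p$ matrices. Put
\[
\mathcal S=\langle\alpha,\Phi^{-1}\zeta\rangle+\sum_i\tr(\mathsf M_i\cU_i),\qquad
\mathsf v=\frac{\langle\alpha,H\alpha\rangle}T+\frac2{T^2}\sum_i\sigma_i^4\tr\{(\mathsf M_iV)^2\}.
\]
Then $\E\mathcal S^2=\mathsf v+o(\rho^2)=O(\rho^2)$. If $\mathsf v\ge c\rho^2$, then $\mathcal S/\sqrt{\mathsf v}\xrightarrow{d}\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
View $y_t$ as a vector in $\mathbb R^{Np}$ with covariance $\Omega_t$, and let $\Phi$ act by scaling rows. By \eqref{eq:mom}, $\|\Omega_t\|\le C$. The diagonal blocks of $\Omega_t$ are $\sigma_i^2V_t-\sigma_i^4g_{it}g_{it}^\top$, and the off-diagonal blocks are $\sigma_i^2\sigma_j^2g_{jt}g_{it}^\top$. So $\bar\Omega=T^{-1}\sum_t\Omega_t$ is within $O(1/N)$ of $\Phi H\Phi$ in operator norm, and within $O(1)$ of $\bdiag(\sigma_i^2V)$ in Frobenius norm. With $\mathsf M=\bdiag(\mathsf M_i)$,
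\[
\E\mathcal S^2=T^{-1}\langle\Phi^{-1}\alpha,\bar\Omega\Phi^{-1}\alpha\rangle+2T^{-2}\tr\{(\mathsf M\bar\Omega)^2\}+O(N/T^3)=\mathsf v+o(\rho^2).
\]

Write $\mathcal S$ as the martingale $\sum_t\langle\mathsf h_t,y_t\rangle$, where $\mathsf h_t=T^{-1}\Phi^{-1}\alpha+2T^{-2}\mathsf M\mathsf s_t$ and $\mathsf s_t=\sum_{t'<t}y_{t'}$. Each coordinate of $\mathsf s_t$ has $L^4$ norm $O(\sqrt T)$, so $\E|\mathsf s_t|^4\le CN^2T^2$. By \eqref{eq:mom},
\[
\sum_t\E\langle\mathsf h_t,y_t\rangle^4\le C\sum_t\E|\mathsf h_t|^4\le C\rho^4/T.
\]
A quadratic form in $\mathsf s_t$ with bounded operator norm has variance at most $C(TN^2+T^2N)$. The two terms come from equal and from distinct dates. Hence the conditional variance $\sum_t\langle\mathsf h_t,\Omega_t\mathsf h_t\rangle$ has standard deviation at most
\[
CT\{T^{-5/2}+T^{-4}(N\sqrt T+T\sqrt N)\}=o(\rho^2).
\]
The Lyapunov condition and the convergence of the conditional variance give the normal limit \citep[Corollary~3.1]{hall1980}.
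\end{proof}

\begin{lemma}\label{lem:sums}
Let $(\alpha_i)$ be a flat scalar array, and let $\omega_i$ be bounded nonrandom scalars.
\begin{enumerate}
\item[(a)] We have $\wh V-V\lesssim T^{-1/2}$, $\min_iv_i/\sigma_i^2\ge1/2$, and $\sum_i|\zeta_i|^a\lesssim NT^{-a/2}$ for $a=2,4$. In particular, $\max_i|\zeta_i|=o_p(1)$. Also
\[
N^{-1}\sum_i\{(v_i-\sigma_i^2)^2+w_i^2\}+\sum_i|\eta_i|^2\lesssim T^{-1}.
\]
\item[(b)] $\sum_i\alpha_i\zeta_i\lesssim T^{-1/2}$, $\;\|(\omega_i\zeta_i)_i\|_X\lesssim T^{-1/2}$, and $\|(\omega_i\zeta_i)_i\|_*=o_p(1)$.
\item[(c)] $\sum_i\omega_i\zeta_i\zeta_i^\top=\sum_i\omega_i(\sigma_i^2\wh V/T+\cU_i)+o_p(\rho)$, and $\sum_i\omega_i\cU_i\lesssim\rho$.
\item[(d)] If $\tau_i$ is a scalar function of $(\varepsilon_{it})_{t\le T}$ with $\E\tau_i^2\le C/(NT)$, then $\sum_i\tau_i\zeta_i=o_p(\rho)$.
\item[(e)] $\sum_i\omega_iw_i\zeta_i\zeta_i^\top=o_p(\rho)$.
\end{enumerate}
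\end{lemma}

\begin{proof}
(a), (b). The lower-tail Bernstein inequality for nonnegative variables with bounded second moments gives $\Pr(v_i<\sigma_i^2/2)\le e^{-cT}$, and we take a union bound. The variable $w_i$ is a bounded Lipschitz function of $v_i$ that vanishes at $\sigma_i^2$. The other claims follow from second moments and \eqref{eq:mom}. For the maximum over dates, \eqref{eq:mom} gives the bound $O_p(T^{1/q-1/2})$.

(c). The last claim follows from Lemma~\ref{lem:clt}. The remainder in the first claim is $T^{-2}\sum_t\mathsf r_t$, where
\begin{align*}
\mathsf r_t&=\sum_i\omega_i(y_{it}y_{it}^\top-\sigma_i^2f_tf_t^\top)\\
&=f_tf_t^\top\sum_i\omega_i(\varepsilon_{it}^2-\sigma_i^2)-\sum_i\omega_i\varepsilon_{it}^3(g_{it}f_t^\top+f_tg_{it}^\top)+\sum_i\omega_i\varepsilon_{it}^4g_{it}g_{it}^\top .
\end{align*}
The $\mathsf r_t$ are independent, $\E\mathsf r_t=-\sum_i\omega_i\sigma_i^4g_{it}g_{it}^\top=O(1)$, and H\"older's inequality gives $\|\mathsf r_t\|_{L^{q/4}}\le C\sqrt N$. The remainder is therefore $O_p(T^{-1}+\sqrt NT^{4/q-2})=o_p(\rho)$.

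For (d) and (e) we use an inequality of the type of \citet{efron1981}. Let $\E_j$ integrate out the errors of unit $j$, and let a superscript $(j)$ mean that these errors are set to zero. For square-integrable variables $\phi_i$,
\begin{equation}\label{eq:ES}
\Big\|\sum_i(\phi_i-\E_i\phi_i)\Big\|_{L^2}^2\le\sum_i\|\phi_i\|_{L^2}^2+\sum_{i\ne j}\|\phi_i-\phi_i^{(j)}\|_{L^2}^2 .
\end{equation}
Indeed, the $1-\E_i$ are commuting orthogonal projections. The $(i,j)$ cross term is thus the inner product of $(1-\E_i)(1-\E_j)(\phi_i-\phi_i^{(j)})$ and $(1-\E_i)(1-\E_j)(\phi_j-\phi_j^{(i)})$.

(d). Write $\sqrt{NT}\tau_i=\tau_i'+\tau_i''$, where $\tau_i'=\sqrt{NT}\tau_i\mathbf 1\{\sqrt{NT}|\tau_i|\le N^{1/4}\}$. Then $\|\tau_i''\|_{L^{4/3}}\le CN^{-1/8}$, so $\sum_i\E|\tau_i''\zeta_i|\le CN^{7/8}T^{-1/2}$.

Take $\phi_i=\tau_i'\zeta_i$. Since $\|\zeta_i-\zeta_i^{(j)}\|_{L^q}\le C(NT)^{-1/2}$ for $j\ne i$, the right side of \eqref{eq:ES} is $O(N^{3/2}/T)$. Moreover,
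\[
\E_i\phi_i=T^{-1}\sum_t\E(\tau_i'\varepsilon_{it})f_t^{(i)},
\]
and $\sum_t\{\E(\tau_i'\varepsilon_{it})\}^2\le C$ by Bessel's inequality. Hence $\|\E_i\phi_i\|_{L^2}\le C/T$. Each of the three contributions to $\sqrt{NT}\sum_i\tau_i\zeta_i$ is $o_p(NT^{-1/2})$, which proves (d).

(e). Take $\phi_i=\omega_iw_i\zeta_i\zeta_i^\top$, and define $a$ by $1/a=1/2-2/q$. The $w_i$ are bounded and $\E w_i^2\le C/T$, so $\max_i\|w_i\|_{L^a}\to0$. By H\"older's inequality, the right side of \eqref{eq:ES} is $o(N/T^2)$.

It remains to bound the conditional means. We have $|w_i+\sigma_i^{-4}(v_i-\sigma_i^2)|\le C(v_i-\sigma_i^2)^2$, so $\E w_i=O(1/T)$. Setting $\varepsilon_{it}$ to zero changes $w_i$ by at most $C\varepsilon_{it}^2/T$ and makes it independent of $\varepsilon_{it}$. It follows that $\E(w_i\varepsilon_{it}\varepsilon_{it'})=O(1/T)$ for all $t,t'$, including $t=t'$. Separating equal from distinct dates in
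\[
\E_i\phi_i=\omega_iT^{-2}\sum_{t,t'}\E(w_i\varepsilon_{it}\varepsilon_{it'})f_t^{(i)}f_{t'}^{(i)\top}
\]
gives $\|\E_i\phi_i\|_{L^2}\le CT^{-2}$. The sum over $i$ is $O_p(N/T^2)=o_p(\rho)$.
\end{proof}

\section{Local Expansion and Proof of Theorem~\ref{thm:cons}(a)--(b)}

Put $\mu_i=\sigma_i^2m_i+\eta_i$ and $\xi_i=T^{-1}\sum_tf_t\varepsilon_{it}=\zeta_i+\mu_i$. Then $\mu_i\lesssim N^{-1/2}+T^{-1/2}$. Writing $\wh\sigma_i^2$ for $\wh\sigma_i^2(a_i)$, we have the exact identities
\begin{equation}\label{eq:exact}
\begin{gathered}
\wh\sigma_i^2=v_i-2\Delta_i^\top\xi_i+\Delta_i^\top\wh V\Delta_i,\\
\nabla_i\ell=\wh\sigma_i^{-2}(\wh V\Delta_i-\zeta_i+e_i),\qquad e_i=\wh\sigma_i^2\nabla_ih(A)-\mu_i .
\end{gathered}
\end{equation}
Fix a nonrandom sequence $\epsilon\to0$ with $\rho/\epsilon\to0$. Let $\mathcal O$ be the set of $(b,\gamma)$ with
\[
|\gamma|\le\epsilon,\qquad b_i=b_i^0+\wh\Lambda_s(\gamma)\zeta_i+u_i,\qquad\|u\|_w\le\sqrt\epsilon .
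\]
A regular sequence lies in the interior of $\mathcal O$ if $\epsilon$ decreases slowly enough. We suppress the argument $\gamma$ of $P_s$ and $\wh\Lambda_s$, and put $\wh\Xi_s=I_p-\wh VP_s\wh\Lambda_s$. These matrices are bounded. For every $\gamma$,
\begin{equation}\label{eq:cancel}
\wh\Xi_s\wh V\wh\Lambda_s^\top=0,\qquad\wh\Lambda_s\wh V\wh\Lambda_s^\top=(P_s^\top\wh VP_s)^{-1}.
\end{equation}
Let $\Lambda_s$ and $\Xi_s$ be the same matrices at $\gamma=0$, with $V$ in place of $\wh V$.

\paragraph*{Step 1: convexity in the loadings.}
For an array $D$, let $D'_i=\sigma_iv_i^{-1/2}D_i$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:sums}(a) give
\begin{equation}\label{eq:weighted}
\|D\|_*\lesssim\|D\|_w,\qquad\|D-D'\|_*=o_p(1)\|D\|_w .
\end{equation}
On $\mathcal O$ we have $\Delta_i=P_s(\wh\Lambda_s\zeta_i+u_i)+\dot P_s(\gamma)b_i^0$. Applying Lemma~\ref{lem:sums}(b) within each group, we obtain
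\begin{equation}\label{eq:nbhd}
\max_i\frac{|\Delta_i|}{\sqrt{v_i}}+\max_i\Big|\frac{\wh\sigma_i^2}{v_i}-1\Big|+\|\Delta\|_*=o_p(1),\qquad
\|\Delta\|_X\lesssim T^{-1/2}+|\gamma|+\|u\|_w .
\end{equation}
The Hessian of $\frac12\log\wh\sigma_i^2$ is therefore
\[
\wh\sigma_i^{-2}\wh V-2\wh\sigma_i^{-4}(\wh V\Delta_i-\xi_i)(\wh V\Delta_i-\xi_i)^\top=v_i^{-1}\{V+o_p(1)\}.
\]
If $D\in\mathbb L$, then $D'\in\mathbb L$. By \eqref{eq:res}, \eqref{eq:weighted} and Condition~\ref{c:info},
\[
\nabla^2\ell[D,D]=\langle D',HD'\rangle+o_p(1)\|D\|_w^2\ge c\|D\|_w^2 .
\]
For each $\gamma$, the function $\ell$ is thus strongly convex in $u$ for the norm $\|\cdot\|_w$.

\paragraph*{Step 2: the Jacobian term.}
Let $\varrho=\rho+|\gamma|$ and $z_i=|\zeta_i|+T^{-1/2}+\varrho N^{-1/2}$. Consider points of $\mathcal O$ at which
\begin{equation}\label{eq:hyp}
\|\Delta\|_X\lesssim\varrho,\qquad\Delta_i\lesssim z_i .
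\end{equation}
At such points, \eqref{eq:exact} and Lemma~\ref{lem:sums}(a) give
\begin{equation}\label{eq:z}
\wh\sigma_i^2-v_i\lesssim z_i(z_i+N^{-1/2}),\qquad\sum_iz_i^2(z_i+N^{-1/2})^2\lesssim\varrho^2 .
\end{equation}
Decompose $e_i=\sigma_i^2(\nabla_ih-m_i)+\tau_i+e_i'$, where
\[
\tau_i=(v_i-\sigma_i^2)m_i-\eta_i,\qquad e_i'=(v_i-\sigma_i^2)(\nabla_ih-m_i)+(\wh\sigma_i^2-v_i)\nabla_ih .
\]
The vector $\tau_i$ is centered and depends only on the errors of unit $i$. By \eqref{eq:res} and \eqref{eq:z},
\begin{equation}\label{eq:e}
\nabla_ih-m_i\lesssim\frac{\varrho}{\sqrt N},\qquad\E|\tau_i|^2\le\frac C{NT},\qquad\|e'\|_F\lesssim\varrho(T^{-1/2}+N^{-1/2}).
\end{equation}
In particular, $\|e\|_F\lesssim\varrho$.

\paragraph*{Step 3: profiling out the loadings.}
At $u=0$, \eqref{eq:hyp} holds and $P_s^\top\nabla_i\ell=\wh\sigma_i^{-2}P_s^\top\{\wh V\dot P_s(\gamma)b_i^0+e_i\}$. The gradient in $u$ is therefore $\lesssim\varrho$ in the norm dual to $\|\cdot\|_w$. By Step~1, the unique minimizer over $u$ has $\|u\|_w\lesssim\varrho=o(\sqrt\epsilon)$. It is interior, it is the only stationary point in $u$, and it is continuously differentiable in $\gamma$ by the implicit function theorem. Denote the resulting loadings by $b(\gamma)=b^0+\beta(\gamma)$ and the minimum by $\bar\ell(\gamma)$.

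From now on everything is evaluated at $(b(\gamma),\gamma)$. Put
\[
\delta_i=-e_i-\wh V\dot P_s(\gamma)b_i^0,\qquad\psi_i=\zeta_i+\delta_i .
\]
Since $\Delta_i=P_s\beta_i+\dot P_s(\gamma)b_i^0$, the equations $P_s^\top\nabla_i\ell=0$ give
\begin{equation}\label{eq:foc}
\beta_i=\wh\Lambda_s\psi_i,\qquad\nabla_i\ell=-\wh\sigma_i^{-2}\wh\Xi_s\psi_i .
\end{equation}

We check \eqref{eq:hyp} at this point. The first bound follows from \eqref{eq:nbhd}. By \eqref{eq:res}, \eqref{eq:exact} and Lemma~\ref{lem:sums}(a),
\[
e_i\lesssim N^{-1/2}(|\Delta_i|+|\xi_i|)|\Delta_i|+T^{-1/2}+\varrho N^{-1/2}.
\]
Since $\max_iv_i\le\sum_iv_i\lesssim N$, \eqref{eq:nbhd} shows that the first term is $o_p(1)|\Delta_i|$. By \eqref{eq:foc}, $\Delta_i\lesssim z_i+|e_i|$. Absorbing that term gives $\Delta_i\lesssim z_i$. Hence Step~2 applies, $\psi_i\lesssim z_i$, and $\|\delta\|_F\lesssim\varrho$.

\paragraph*{Step 4: weighted sums.}
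Let $(\wh\omega_i,\omega_i)$ be either $(1,1)$ or $(\wh\sigma_i^{-2},\sigma_i^{-2})$, and let $(\alpha_i)$ be a flat scalar array. We claim that
\begin{gather}
\sum_i\alpha_i\psi_i\lesssim\varrho,\qquad\sum_i(\wh\omega_i-\omega_i)\alpha_i\psi_i=o_p(\varrho),\label{eq:lin}\\
\sum_{i\in\cG_s}\wh\omega_i\psi_i\psi_i^\top=\sum_{i\in\cG_s}\omega_i(\sigma_i^2\wh V/T+\cU_i)+o_p(\varrho).\label{eq:quad}
\end{gather}
We treat the second pair of weights; for the first, omit the terms with $w_i$. By \eqref{eq:z}, replacing $\wh\sigma_i^{-2}$ by $v_i^{-1}=\omega_i+w_i$ changes the weighted sums by $O_p(\varrho^2)$.

The first bound in \eqref{eq:lin} follows from Lemma~\ref{lem:sums}(b) and $\|\delta\|_F\lesssim\varrho$. For the second, $\sum_iw_i\alpha_i\zeta_i=o_p(\rho)$ by Lemma~\ref{lem:sums}(d), and $\sum_iw_i\alpha_i\delta_i\lesssim T^{-1/2}\varrho$.

In \eqref{eq:quad}, the terms in $\zeta_i\zeta_i^\top$ give the right side by Lemma~\ref{lem:sums}(c) and (e). The terms in $\delta_i\delta_i^\top$ are $O_p(\varrho^2)$. It remains to show that $\sum_{i\in\cG_s}(\omega_i+w_i)\delta_i\zeta_i^\top=o_p(\varrho)$. We consider the parts of $-\delta_i$ in turn.
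\begin{itemize}
\item The part $\tau_i$ contributes $o_p(\rho)$, by Lemma~\ref{lem:sums}(d) applied to the coordinates of $(\omega_i+w_i)\tau_i$.
\item The part $e_i'$ contributes at most $C\|e'\|_F\|\zeta\|_F\lesssim\varrho\rho$.
\item The remaining part is $\sigma_i^2(\nabla_ih-m_i)+\wh V\dot P_s(\gamma)b_i^0\lesssim\varrho N^{-1/2}$. With weight $w_i$, it contributes $\lesssim\varrho N^{-1/2}\sum_i|w_i||\zeta_i|\lesssim\varrho\rho$. With weight $\omega_i$, it contributes
\[
\frac1T\sum_t\{R_t(A)-R_t\}\sum_{i\in\cG_s}\omega_i\sigma_i^2x_{it}\zeta_i^\top+\wh V\dot P_s(\gamma)\sum_{i\in\cG_s}\omega_ib_i^0\zeta_i^\top\lesssim\varrho T^{-1/2},
\]
by \eqref{eq:res} and Lemma~\ref{lem:sums}(b).
\end{itemize}
This proves the claim.

Now let $\alpha\in\mathbb R^{N\times p}$ be flat. By \eqref{eq:foc} and \eqref{eq:lin}, applied by coordinates within groups, we may replace $\wh\sigma_i^{-2}$ by $\sigma_i^{-2}$ in $\langle\alpha,\nabla\ell\rangle$ at a cost $o_p(\varrho)$. In \eqref{eq:exact}, replacing $\wh V\Delta_i$ by $V\Delta_i$ then costs $O_p(T^{-1/2}\varrho)$. Independence gives $\sum_i\sigma_i^{-2}\alpha_i^\top\tau_i=O_p((NT)^{-1/2})$. Together with \eqref{eq:res} and \eqref{eq:e}, this shows that $\langle\alpha,\Phi^{-1}e\rangle=\langle\alpha,H_2\Delta\rangle+o_p(\varrho)$. Therefore
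\begin{equation}\label{eq:score}
\langle\alpha,\nabla\ell\rangle=\langle\alpha,H\Delta-\Phi^{-1}\zeta\rangle+o_p(\varrho).
\end{equation}

\paragraph*{Step 5: the profile score.}
For $\theta'=(\beta',\gamma')$, define $\cT\theta'\in\mathbb L$ by $(\cT\theta')_i=P_s^0\beta_i'+\dot P_s(\gamma')b_i^0$. The matrices $(J_0,J_s)$ and $(W_\nu,W_\nu^\perp)$ are well conditioned, so Condition~\ref{c:norm} gives
\[
\|\cT\theta'\|_F^2\asymp\|\beta'\|_F^2+\sum_\nu\|\gamma_\nu'\bL_\nu^{0\top}\|_F^2\asymp|\theta'|^2 .
\]
Thus $\cI=\cT^\top H\cT$ has eigenvalues in $[c,C]$. So does $\mathcal J$, the $\gamma$-block of $\cI^{-1}$.

Call a nonrandom $\theta'$ flat if $\beta'$ is flat and $|\gamma'|\le C$. Then $\cT\theta'$ is flat. Also, $\cI^{-1}$ preserves flatness. Indeed, if $\cI\theta'$ is flat, then $|\theta'|\le C$, and the $i$th loading row of $\cI\theta'$ equals $\sigma_i^{-2}\Sigma_{F,s}\beta_i'+O(N^{-1/2})$.

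Define a vector $\kappa$ and $\theta^*=(\beta^*,\gamma^*)$ by
\[
\gamma'^\top\kappa=\sum_i\sigma_i^{-2}\tr\{\Lambda_s^\top\dot P_s(\gamma')^\top\Xi_s\cU_i\}\quad\text{for all }\gamma',\qquad
\cI\theta^*=\cT^\top\Phi^{-1}\zeta+(0,\kappa).
\]
By Lemma~\ref{lem:clt}, $\langle\theta',\theta^*\rangle=O_p(\rho)$ for every flat $\theta'$. In particular $\gamma^*=O_p(\rho)$.

Let $\theta'$ be flat and put $\theta(\gamma)=(\beta(\gamma),\gamma)$. Since $P_s^\top\nabla_i\ell=0$,
\begin{align*}
\gamma'^\top\nabla\bar\ell(\gamma)&=\sum_i(\nabla_i\ell)^\top\{P_s\beta_i'+\dot P_s(\gamma')b_i\}\\
&=\langle\cT\theta',\nabla\ell\rangle+\sum_i(\nabla_i\ell)^\top\dot P_s(\gamma)\beta_i'+\sum_i(\nabla_i\ell)^\top\dot P_s(\gamma')\beta_i .
\end{align*}
We have $\Delta_i=(\cT\theta(\gamma))_i+\dot P_s(\gamma)\beta_i$, and $H\cT\theta'$ is flat. By \eqref{eq:score} and \eqref{eq:lin}, the first term is therefore $\langle\theta',\cI\theta(\gamma)-\cT^\top\Phi^{-1}\zeta\rangle+o_p(\varrho)$. The second term is $O_p(|\gamma|\varrho)$ by \eqref{eq:foc} and \eqref{eq:lin}. The third equals
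\[
-\sum_s\tr\Big\{\wh\Lambda_s^\top\dot P_s(\gamma')^\top\wh\Xi_s\sum_{i\in\cG_s}\wh\sigma_i^{-2}\psi_i\psi_i^\top\Big\}.
\]
Insert \eqref{eq:quad}. The term $(N_s/T)\wh V$, which may diverge, drops out exactly by \eqref{eq:cancel}. What is left is $-\gamma'^\top\kappa+o_p(\varrho)$. Altogether, uniformly over $|\gamma|\le\epsilon$,
\begin{equation}\label{eq:profile}
\gamma'^\top\nabla\bar\ell(\gamma)=\langle\cI\theta',\theta(\gamma)-\theta^*\rangle+o_p(\rho+|\gamma|).
\end{equation}

Taking $\theta'=\cI^{-1}(0,\iota_j)$ for each $j$ gives
\[
\mathcal J\nabla\bar\ell(\gamma)=\gamma-\gamma^*+o_p(\rho+|\gamma|).
\]
Hence $\gamma^\top\nabla\bar\ell(\gamma)>0$ on $|\gamma|=\epsilon$, and a minimizer of $\ell$ over $\mathcal O$ is interior. Nearby factor matrices have nearby coordinates, so this point is a local minimizer in the factor matrices. This proves Theorem~\ref{thm:cons}(a).

Any regular sequence has $\wt b=b(\wt\gamma)$ and $\nabla\bar\ell(\wt\gamma)=0$. Therefore
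\begin{equation}\label{eq:expansion}
\wt\gamma=O_p(\rho),\qquad\langle\theta',\theta(\wt\gamma)-\theta^*\rangle=o_p(\rho)\quad\text{for every flat }\theta'.
\end{equation}

\paragraph*{Step 6: the normalization.}
In our coordinates $\wt F_{s,t}=P_s^\top f_t$. By \eqref{eq:foc}, \eqref{eq:quad} and \eqref{eq:cancel},
\[
\sum_{i\in\cG_s}\beta_i\beta_i^\top=\Big(\sum_{i\in\cG_s}\sigma_i^2\Big)\Big(\sum_t\wt F_{s,t}\wt F_{s,t}^\top\Big)^{-1}+\sum_{i\in\cG_s}\Lambda_s\cU_i\Lambda_s^\top+o_p(\rho).
\]
Independence of the $v_i$ and \eqref{eq:z} give $T^{-1}\sum_{i\in\cG_s}(\wh\sigma_i^2-\sigma_i^2)\lesssim\rho\sqrt N/T=o(\rho)$. The correction in \eqref{eq:corr} therefore removes the first term. With \eqref{eq:expansion}, this gives
\begin{equation}\label{eq:gram}
\wh O_\nu-\bL_\nu^{0\top}\bL_\nu^0=\sum_{i\in\cG_\nu}\big[b_i^0\beta_i^{*\top}+\beta_i^*b_i^{0\top}+\Lambda_s\cU_i\Lambda_s^\top\big]_\nu+o_p(\rho)=O_p(\rho).
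\end{equation}

The positive eigenvalues in \eqref{eq:Psi} are separated from each other and from zero. Hence $\Psi_\nu$ has bounded first and second derivatives near the truth. Since $\wh O_\nu\succ0$, we can write $\sqrt N\wh\bC_\nu^\top=(W_\nu+W_\nu^\perp\wt\gamma_\nu)(I+\Theta)$ with $\Theta=O_p(\rho)$. By \eqref{eq:Psi}, there is a diagonal matrix $\wh\bD$ such that
\[
\wh\bD=(I+\Theta)^\top(\bD_\nu+\wt\gamma_\nu^\top\wt\gamma_\nu)(I+\Theta),\qquad\wh O_\nu=(I+\Theta)\wh\bD(I+\Theta)^\top .
\]
Linearizing these equations yields
\begin{equation}\label{eq:delta}
\sqrt N(\wh\bC_\nu-\bC_\nu^0)^\top=W_\nu^\perp\wt\gamma_\nu+W_\nu\Theta_\nu(\wh O_\nu-\bD_\nu)+O_p(\rho^2).
\end{equation}
Here, for symmetric $E$ and $\bD_\nu=\operatorname{diag}(d_j)$,
\[
\Theta_\nu(E)_{jj}=\frac{E_{jj}}{4d_j},\qquad\Theta_\nu(E)_{jl}=\frac{d_lE_{jl}}{d_l^2-d_j^2}\quad(j\ne l).
\]
This gives the first rate in Theorem~\ref{thm:cons}(b). The second follows from $N^{-1}\|\Delta\|_F^2\lesssim N^{-1}\sum_iz_i^2\lesssim T^{-1}$. \qed

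\section{Proof of Theorem~\ref{thm:cons}(c)--(d)}

Any $A$ of the form \eqref{eq:stack} has $a_i\in\range(P_s)$ for some $P_s=(J_0\bar W_0,J_s\bar W_s)$, where $\bar W_\nu\in\mathbb R^{K\times r_\nu}$ has orthonormal columns. Let $\Pi_s=P_s(P_s^\top\wh VP_s)^{-1}P_s^\top$, so that $\|\Pi_s\|\le\|\wh V^{-1}\|$. Define an array $D$ by
\[
\Delta_i=\Pi_s\zeta_i+D_i .
\]

\paragraph*{A sufficient condition for \eqref{eq:regular}.}
We show that $\|D\|_w=o_p(1)$ suffices. Since $a_i^0+D_i\in\range(P_s)$, the distance from $a_i^0$ to $\range(P_s)$ is at most $\min(|D_i|,CN^{-1/2})$. The sum of the squared distances is thus at most $C\|D\|_w^2+CN^{-1}\sum_i|w_i|=o_p(1)$. It is also at least
\[
c\sum_\nu\|(I-\bar W_\nu\bar W_\nu^\top)W_\nu\bL_\nu^{0\top}\|_F^2 .
\]
By Condition~\ref{c:norm}, the row spaces converge to the true ones, so $A$ has coordinates with $\gamma=o_p(1)$. In these coordinates $D_i=P_s(\gamma)u_i+\dot P_s(\gamma)b_i^0$, whence $\|u\|_w=o_p(1)$. This is \eqref{eq:regular}.

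If $N=o(T)$, then $\|\zeta\|_F=o_p(1)$, and part (c) follows.

\paragraph*{A global bound for the Jacobian.}
Assume Condition~\ref{c:turn}. Put $\Upsilon_t=X_t^\top\Phi X_t$ and $\mathsf K_t=\Upsilon_t^{-1/2}X_t^\top\Delta R_t\Upsilon_t^{1/2}$. Then
\[
h(A)-h(A^0)=-\frac1T\sum_t\log|\det(I-\mathsf K_t)|.
\]
Applying $\log x\le x-1$ to the squared singular values gives $-\log|\det(I-\mathsf K_t)|\ge\tr\mathsf K_t-\frac12\|\mathsf K_t\|_F^2$. Hence, for every $\Delta$,
\begin{equation}\label{eq:hglobal}
h(A)-h(A^0)\ge\langle m,\Delta\rangle-\tfrac12\pi(\Delta)^2,\qquad\pi(\Delta)^2=\frac1T\sum_t\|\mathsf K_t\|_F^2 .
\end{equation}
The seminorm $\pi(\Delta)$ and $|\langle m,\Delta\rangle|$ are both at most $C\|\Delta\|_*$. Since $V_t=R_t\Upsilon_tR_t^\top\succeq cI$,
\begin{equation}\label{eq:gap}
\langle\Delta,H_1\Delta\rangle-\pi(\Delta)^2=\frac1T\sum_t\tr\{\Delta^\top(\Phi^{-1}-X_t\Upsilon_t^{-1}X_t^\top)\Delta V_t\}\ge c\|\Delta\|_F^2 .
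\end{equation}
For the last inequality, note that $x^\top(\Phi^{-1}-X_t\Upsilon_t^{-1}X_t^\top)x=\min_a|\Phi^{1/2}(\Phi^{-1}x-X_ta)|^2$. By Condition~\ref{c:turn}, its time average is at least $c|x|^2$.

Letting $\Delta\to0$ in \eqref{eq:hglobal} gives $\langle\Delta,H_2\Delta\rangle\ge-\pi(\Delta)^2$. So \eqref{eq:gap} implies Condition~\ref{c:info}.

\paragraph*{Expansion of the criterion.}
The matrix $I-\Pi_s\wh V$ annihilates $a_i^0+D_i$. Using this in \eqref{eq:exact} gives $\wh\sigma_i^2=v_i+n_i+k_i$, where
\[
n_i=-\zeta_i^\top\Pi_s\zeta_i-2\mu_i^\top\Pi_s\zeta_i+2a_i^{0\top}(I-\wh V\Pi_s)\zeta_i,\qquad k_i=D_i^\top\wh VD_i-2D_i^\top\mu_i .
\]
We have $\tr(\Pi_s\wh V)=r$. Lemma~\ref{lem:sums} therefore gives, uniformly over the row spaces,
\[
\sum_in_i^2\lesssim\rho^2,\qquad\sum_in_i/v_i=-Nr/T+O_p(\rho).
\]
Also $c|D_i|^2-C|\mu_i|^2\le k_i\le C(|D_i|^2+|\mu_i|^2)$, with $\sum_i|\mu_i|^2=O_p(1)$ and $\max_i|\mu_i|=o_p(1)$.

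Since $\wh\sigma_i^2(0)/v_i\to_p1$ uniformly, $k_i/v_i\in[-1/2,2]$ on $\mathcal K$. On this interval $\log(1+x)\ge x_+/2-2x_-$, where $x_\pm=\max(\pm x,0)$. So
\begin{equation}\label{eq:loglow}
\log(1+k_i/v_i)\ge c|D_i|^2/v_i-C|\mu_i|^2 .
\end{equation}
Moreover, $\log\{1+n_i/(v_i+k_i)\}=n_i/v_i+O(n_i^2+|n_ik_i|/v_i)$. With $\ell_0=\frac12\sum_i\log v_i-Nr/(2T)+h(A^0)$, we obtain, uniformly on $\mathcal K$,
\begin{equation}\label{eq:global}
\ell(A)-\ell_0=\frac12\sum_i\log(1+k_i/v_i)+h(A)-h(A^0)+o_p(1)(1+\|D\|_w^2).
\end{equation}

\paragraph*{Location of the minimizer.}
The set $\mathcal K$ is compact, and $\ell$ is lower semicontinuous on it. The point with the true row spaces and $D=0$ belongs to $\mathcal K$ and has $\ell=\ell_0+o_p(1)$. So a minimizer exists and satisfies $\ell\le\ell_0+o_p(1)$. We have $h(A)-h(A^0)\ge-p\log(1+C\|\Delta\|_*)$ and $\|\Delta\|_*\lesssim1+\|D\|_w$. By \eqref{eq:loglow} and \eqref{eq:global}, the minimizer therefore has $\|D\|_w=O_p(1)$.

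Let $\mathcal A=\{i:|D_i|^2>v_iN^{-1/2}\}$. This set has $O_p(\sqrt N)$ elements. By Lemma~\ref{lem:sums}(a), $\sum_{\mathcal A}v_i=o_p(N)$ and $\sum_{\mathcal A}|\mu_i|^2=o_p(1)$. Put $D_i^\circ=\sigma_iv_i^{-1/2}D_i\mathbf 1\{i\notin\mathcal A\}$. The rows of $D$ in $\mathcal A$ have $\|\cdot\|_*$ seminorm at most $C(N^{-1}\sum_{\mathcal A}v_i)^{1/2}\|D\|_w$. With \eqref{eq:weighted} and Lemma~\ref{lem:sums}(b), this gives $\|\Delta-D^\circ\|_*=o_p(1)$.

Outside $\mathcal A$, the numbers $|k_i|/v_i$ are uniformly $o_p(1)$ and have sum $O_p(1)$. Also $\sum_i|\mu_i/(\sigma_i\sqrt{v_i})-m_i|^2=o_p(1)$. Hence
\[
\sum_{i\notin\mathcal A}\log(1+k_i/v_i)=\langle D^\circ,H_1D^\circ\rangle-2\langle m,D^\circ\rangle+o_p(1).
\]
Insert this into \eqref{eq:global}. Use \eqref{eq:loglow} on $\mathcal A$, and then \eqref{eq:hglobal} and \eqref{eq:gap}:
\[
o_p(1)\ge c\sum_{i\in\mathcal A}\frac{|D_i|^2}{v_i}+\frac12\{\langle D^\circ,H_1D^\circ\rangle-\pi(D^\circ)^2\}\ge c\|D\|_w^2 .
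\]
Thus \eqref{eq:regular} holds. By \eqref{eq:nbhd}, the inequalities defining $\mathcal K$ are strict at the minimizer, so it is a stationary point. This proves (d). \qed

\section{Proofs of Theorem~\ref{thm:clt} and Corollary~\ref{cor:svd}}

\paragraph*{Theorem~\ref{thm:clt}(a).}
For fixed $i$, \eqref{eq:e} gives $\delta_i=O_p(\rho N^{-1/2}+\rho T^{-1/2})=o_p(T^{-1/2})$. The normalization multiplies $\wt b_i=b_i^0+\beta_i$ by a matrix $I+O_p(\rho)$, and $\rho|b_i^0|=o(T^{-1/2})$. By \eqref{eq:foc},
\[
\sqrt T(\wh b_i-b_i^0)=T^{-1/2}\sum_t\Lambda_sy_{it}+o_p(1).
\]
The summands are independent and centered, with bounded fourth moments. Their average covariance is $\sigma_i^2\Sigma_{F,s}^{-1}+O(1/N)$. Lyapunov's theorem gives the result.

\paragraph*{Theorem~\ref{thm:clt}(b).}
Let $x\in\mathbb R^{r_\nu}$ be a unit vector, possibly depending on $(N,T)$. By \eqref{eq:delta},
\begin{equation}\label{eq:functional}
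\sqrt N\,x^\top(\wh\bC_{\nu,\cdot k}-\bC^0_{\nu,\cdot k})=\lambda^\top\wt\gamma+\sum_{\nu'=0}^S\tr\{E_{\nu'}(\wh O_{\nu'}-\bD_{\nu'})\}+o_p(\rho).
\end{equation}
Here $E_{\nu'}=0$ for $\nu'\ne\nu$. The vector $\lambda$ and the symmetric matrix $E_\nu$ are linear in $x$, and are defined by
\[
\lambda^\top\gamma+\tr(E_\nu E)=\iota_k^\top\{W_\nu^\perp\gamma_\nu+W_\nu\Theta_\nu(E)\}x\qquad\text{for all $\gamma$ and symmetric $E$}.
\]

We first show that $|\lambda|+\|E_\nu\|_F\asymp1$. The upper bound is immediate. For the lower bound, it suffices that $(\gamma_\nu,E)\mapsto\iota_k^\top\{W_\nu^\perp\gamma_\nu+W_\nu\Theta_\nu(E)\}$ has a bounded right inverse. Row $k$ of $(W_\nu,W_\nu^\perp)$ has an entry of modulus at least $c$. If this entry is in $W_\nu^\perp$, vary the corresponding row of $\gamma_\nu$. If it is in column $j$ of $W_\nu$, take $E$ supported on row and column $j$. Then $E_{jl}$ controls coordinate $l\ne j$ of the image, after which $E_{jj}$ controls coordinate $j$.

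Put $\bar E_s=\bdiag(E_0,E_s)$ and $\theta_x=((2\bar E_sb_i^0)_i,\lambda)$. This vector is flat, and $|\theta_x|^2=4\tr(E_\nu\bD_\nu E_\nu)+|\lambda|^2\asymp1$. Let $\theta'=(\beta',\gamma')=\cI^{-1}\theta_x$. By \eqref{eq:expansion} and \eqref{eq:gram}, the right side of \eqref{eq:functional} is $\mathcal S+o_p(\rho)$, where $\mathcal S$ is the statistic of Lemma~\ref{lem:clt} with
\[
\alpha=\cT\theta',\qquad
\mathsf M_i=\Lambda_s^\top\bar E_s\Lambda_s+\frac1{2\sigma_i^2}\big\{\Lambda_s^\top\dot P_s(\gamma')^\top\Xi_s+\Xi_s^\top\dot P_s(\gamma')\Lambda_s\big\}.
\]
Define symmetric matrices by the quadratic forms
\begin{equation}\label{eq:Sigma}
x^\top\Sigma^{(1)}_{\nu k}x=\langle\theta_x,\cI^{-1}\theta_x\rangle,\qquad
x^\top\Sigma^{(2)}_{\nu k}x=\frac2N\sum_{i=1}^N\sigma_i^4\tr\{(\mathsf M_iV)^2\}.
\end{equation}
Then $\mathsf v=T^{-1}x^\top\{\Sigma^{(1)}_{\nu k}+(N/T)\Sigma^{(2)}_{\nu k}\}x$. For Gaussian errors and known $\Phi$, $T\cI$ is the Fisher information for $(b,\gamma)$, and $\theta_x$ is the gradient of $\sqrt Nx^\top\bC_{\nu,\cdot k}$. This justifies the Cram\'er--Rao interpretation of $\Sigma^{(1)}_{\nu k}$.

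Both forms in \eqref{eq:Sigma} are bounded above, and the first is bounded below. For the second, the identities $\Lambda_sVP_s^0=I$, $\Xi_sVP_s^0=0$, $\Lambda_s\Xi_s=0$ and $\Xi_s^2=\Xi_s$ give
\[
P_s^{0\top}V\mathsf M_iVP_s^0=\bar E_s,\qquad2\sigma_i^2P_s^{0\top}V\mathsf M_i\Xi_s=\dot P_s(\gamma')^\top\Xi_s .
\]
The columns of $\Xi_s^\top\dot P_s(\gamma')$ differ from those of $\dot P_s(\gamma')$ by vectors in $\range(P_s^0)$. The norm of this matrix is therefore at least $c(\|\gamma_0'\|_F+\|\gamma_s'\|_F)$. Since $N_s\ge cN$,
\[
N^{-1}\sum_i\|\mathsf M_i\|_F^2\ge c(\|E_\nu\|_F^2+|\gamma'|^2).
\]
Finally, $\gamma'=\mathcal J\lambda+O(\|E_\nu\|_F)$, so the right side is bounded below. Thus $\mathsf v\asymp\rho^2$. Lemma~\ref{lem:clt} and the Cram\'er--Wold device complete the proof. \qed

\paragraph*{Corollary~\ref{cor:svd}.}
The SVD normalization replaces $\wh O_\nu$ by $\wh O_\nu+(N/T)\{\mathsf B_\nu+o_p(1)\}$, where
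\[
\mathsf B_\nu=N^{-1}\sum_{i\in\cG_\nu}\sigma_i^2[\Sigma_{F,s}^{-1}]_\nu
\]
has eigenvalues in $[c,C]$. If $N=o(T)$, the smoothness of $\Psi_\nu$ and its derivative in \eqref{eq:delta} give the stated expansion with $\mathcal B_\nu^\top=W_\nu\Theta_\nu(\mathsf B_\nu)$. The diagonal entries of $\Theta_\nu(\mathsf B_\nu)$ are at least $c$, so $\|\mathcal B_\nu\|\asymp1$. The standardized shift is thus $O_p(N/\sqrt T)$ in every column, and it is of exact order $N/\sqrt T$ in at least one.

For the case $N\ge cT$, let $\varphi(\bC)=\tr\{(N\bC\Gamma_\nu\bC^\top)^2\}$. This function is invariant to signs and is Lipschitz in $\sqrt N\bC$ on bounded sets. It equals $\tr(\Gamma_\nu G_\nu)$ when $\bC$ is obtained from $G_\nu$ by \eqref{eq:Psi}. Hence $\varphi(\wh\bC_\nu^{\rm svd})-\varphi(\wh\bC_\nu)\ge cN/T$, while $\varphi(\wh\bC_\nu)-\varphi(\bC_\nu^0)=o_p(1)$. This proves the second claim. The equivalence follows by passing to subsequences. \qed

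\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:rank}}

The symbols introduced in this appendix are local to it.

\paragraph*{A chi-square bound.}
Fix $\mathsf c\in\mathbb R^K$ with $|\mathsf c|\le CN^{-1/2}$. For $u\in\mathbb R^N$ of small norm, let $\mathbb P_u$ be the law of the data when the global coefficient matrix is $\bA_0^0+u\mathsf c^\top$. Put
\[
\bar u=\Phi^{-1/2}u,\qquad\mathsf g_t=\Phi^{1/2}(I-M_t^0)^{-\top}Z_{t-1}^\top\mathsf c,\qquad\mathsf x_t=\mathsf g_t^\top\bar u ,
\]
so that $|\mathsf g_t|\le C$. The transformed observations $\Phi^{-1/2}(I-M_t^0)Y_t$ are independent centered Gaussian vectors. Under $\mathbb P_u$ their covariance is $(I-\bar u\mathsf g_t^\top)^{-1}(I-\bar u\mathsf g_t^\top)^{-\top}=I+\mathsf F_t$, where
\[
\mathsf F_t=\bar u\mathsf w_t^\top+\mathsf w_t\bar u^\top,\qquad
\mathsf w_t=\frac{\mathsf g_t}{1-\mathsf x_t}+\frac{|\mathsf g_t|^2\,\bar u}{2(1-\mathsf x_t)^2}.
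\]
Use primes for a second vector $u'$, and let $z=\bar u^\top\bar u'$. A Gaussian integral gives
\[
\int\frac{d\mathbb P_u}{d\mathbb P_0}\,d\mathbb P_{u'}=\prod_t\det(I-\mathsf F_t\mathsf F_t')^{-1/2}.
\]
For the $2\times2$ matrix $\mathsf G=(\bar u,\mathsf w_t)^\top(\bar u',\mathsf w_t')$, Sylvester's identity yields
\[
\det(I-\mathsf F_t\mathsf F_t')=1-2(\mathsf G_{11}\mathsf G_{22}+\mathsf G_{12}\mathsf G_{21})+(\det\mathsf G)^2 .
\]
Here $\mathsf G_{11}=z$, $\mathsf G_{22}=O(1)$, $\mathsf G_{12}=O(|\mathsf x_t|+|z|)$ and $\mathsf G_{21}=O(|\mathsf x_t'|+|z|)$. The determinant is thus at least $1-C(|z|+\mathsf x_t^2+\mathsf x_t'^2)$. If $\bar{\mathbb P}$ is the mixture of $\mathbb P_u$ over a prior on small vectors, then
\begin{equation}\label{eq:chi}
1+\chi^2(\bar{\mathbb P},\mathbb P_0)\le\E\exp\Big\{CT|z|+C\sum_t(\mathsf x_t^2+\mathsf x_t'^2)\Big\},
\end{equation}
where $u$ and $u'$ are independent draws from the prior.

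Let $\epsilon'>0$ be a small constant. If $N\le T$, take the point mass at $u=\epsilon'T^{-1/2}\bB^0_{\cdot1}$. The exponent in \eqref{eq:chi} is then at most $C\epsilon'^2$. If $N>T$, let the coordinates of $u$ be independent and uniform on $\{\pm\varkappa N^{-1/2}\}$, where
\[
\varkappa^2=\epsilon'\min(\sqrt N/T,1).
\]
By Hoeffding's lemma, $Tz$ is sub-Gaussian with variance proxy $CT^2\varkappa^4/N\le C\epsilon'$. Each $\sqrt T\mathsf x_t$ is sub-Gaussian with variance proxy $CT\varkappa^2/N\le C\epsilon'$. Jensen's inequality gives $\E\exp(C\sum_t\mathsf x_t^2)\le\max_t\E\exp(CT\mathsf x_t^2)$. By H\"older's inequality, the right side of \eqref{eq:chi} therefore tends to one as $\epsilon'\to0$, uniformly in $(N,T)$.

In both cases, fix $\epsilon'$ so small that the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is at most $1/4$. The two error probabilities of any test between them then sum to at least $3/4$.

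\paragraph*{Theorem~\ref{thm:lower}.}
Let $\mathsf c^\top$ be the first row of $\bC_g^0$, so that $u$ is added to the first column of $\bB^0$. Since $\bB^0$ is flat, the alternatives belong to $\mathcal P_\epsilon$ once $\epsilon'$ is small enough. The function $\varphi$ of Appendix~S4 satisfies $\varphi(\bC_g)=N\tr(\bA_0\Gamma_0\bA_0^\top)$. With $d_1$ the first entry of $\bD_0$, this gives
\[
\varphi(\bC_g)-\varphi(\bC_g^0)=d_1(2u^\top\bB^0_{\cdot1}+|u|^2).
\]
If $N\le T$, this is at least $c\epsilon'\rho$. If $N>T$, then $|u|^2=\varkappa^2\ge\epsilon'\min(\rho,1)/2$. The cross term has prior standard deviation $O(\varkappa N^{-1/2})=o(\varkappa^2)$, because $N\varkappa^2\ge\epsilon'\sqrt N$.

So, with prior probability tending to one, $\min_{\mathbf S}\sqrt N\|\bC_g-\mathbf S\bC_g^0\|_F\ge2c_\epsilon\min(\rho,1)$ for some $c_\epsilon>0$. Given an estimator $\check\bC$, reject $\mathbb P_0$ when $\min_{\mathbf S}\sqrt N\|\check\bC-\mathbf S\bC_g^0\|_F\ge c_\epsilon\min(\rho,1)$. Each error probability of this test is at most the supremum in the theorem plus $o(1)$. That supremum is therefore at least $3/8-o(1)$. \qed

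\paragraph*{Theorem~\ref{thm:rank}.}
(a) When both fitted ranks equal $K$, take $W_\nu=I_K$ and $\bL_\nu^0=\sqrt N\bA_\nu^0$. There is no coordinate $\gamma$. In Appendix~S3 and in the derivation of \eqref{eq:gram}, Condition~\ref{c:norm} served only to make $W_\nu$ well conditioned and to control $\gamma$. Those arguments therefore apply, and they give $\wh G_\nu-N\bA_\nu^{0\top}\bA_\nu^0=O_p(\rho)$. Since $\sqrt\rho\to0$ and $\rho=o(\sqrt\rho)$, Weyl's inequality completes the proof.

(b) Choose $\mathsf c$ with $\bC_g^0\Gamma_0\mathsf c=0$ and $N\mathsf c^\top\Gamma_0\mathsf c=1$, and use the random-sign prior. The alternatives satisfy Condition~\ref{c:stab} for small $\epsilon'$, and
\[
N\bA_0\Gamma_0\bA_0^\top=\bB^0\bD_0\bB^{0\top}+uu^\top .
\]
Here $|u|=\varkappa$ is bounded away from zero, and $\bB^{0\top}u\to0$ in prior probability. With prior probability tending to one, the alternative is thus separated and has global rank $r_g+1$. On the set consisting of these alternatives and the true parameter, the testing bound gives a maximal error probability of at least $3/8-o(1)$. \qed

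\begin{thebibliography}{99}

\bibitem[Andreou et~al.(2019)]{andreou2019}
Andreou, E., P. Gagliardini, E. Ghysels, and M. Rubin (2019). Inference in group factor models with an application to mixed-frequency data. \emph{Econometrica} 87, 1267--1305.

\bibitem[Bekker(1994)]{bekker1994}
Bekker, P.~A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.

\bibitem[Cai and Zhang(2018)]{cai2018}
Cai, T.~T. and A. Zhang (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Annals of Statistics} 46, 60--89.

\bibitem[Chao and Swanson(2005)]{chao2005}
Chao, J.~C. and N.~R. Swanson (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73, 1673--1692.

\bibitem[Collier et~al.(2017)]{collier2017}
Collier, O., L. Comminges, and A.~B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics} 45, 923--958.

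\bibitem[Efron and Stein(1981)]{efron1981}
Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.

\bibitem[Hall and Heyde(1980)]{hall1980}
Hall, P. and C.~C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Hansen et~al.(2008)]{hansen2008}
Hansen, C., J. Hausman, and W. Newey (2008). Estimation with many instrumental variables. \emph{Journal of Business \& Economic Statistics} 26, 398--422.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Ingster, Y.~I. and I.~A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Kline et~al.(2020)]{kline2020}
Kline, P., R. Saggio, and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

\bibitem[Kong et~al.(2026)]{kong2026}
Kong, X., X. Pan, L. Yu, and T. Zhang (2026). One-step group factor analysis via penalized least squares. arXiv:2608.29625.

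\bibitem[Lee(2004)]{lee2004}
Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica} 72, 1899--1925.

\bibitem[Pu et~al.(2025)]{pu2025}
Pu, D., K. Fang, W. Lan, J. Yu, and Q. Zhang (2025). Reduced rank spatio-temporal models. \emph{Journal of Business \& Economic Statistics} 43.

\bibitem[Swamy(1970)]{swamy1970}
Swamy, P.~A.~V.~B. (1970). Efficient inference in a random coefficient regression model. \emph{Econometrica} 38, 311--323.

\bibitem[Yan et~al.(2024)]{yan2024}
Yan, Y., Y. Chen, and J. Fan (2024). Inference for heteroskedastic PCA with missing data. \emph{Annals of Statistics} 52. arXiv:2107.12365.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Zhang, J., Y. Wu, D. Pu, W. Lan, and G. Feng (2026). A hierarchical group factor model with characteristic-driven global and local factors. arXiv:2611.19412.

\end{thebibliography}
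\end{document}
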